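\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\J}{\mathbb{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bI}{\mathbf{I}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Which Reduced Models of a Linear Quantum Stochastic System Can Be Obtained by Projection?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the range of the projection methods that preserve physical realizability of linear quantum stochastic systems. Given a system and a candidate reduced model with the same feedthrough matrix, we ask whether the candidate is a projection of the system. For a generic system with $n$ modes and $m<n$ input fields, and a generic candidate with $r$ modes, one integer-valued function of frequency decides the question. The candidate is a right tangential interpolatory projection exactly when the total variation of this function is at most $4(n-m-r)$. If $n\neq m+r$, it is a symplectic projection exactly when the absolute value of the function is at most $2(n-m-r)$. For systems with a definite Hamiltonian, and for Galerkin projection of completely passive systems, an interlacing criterion is established with no genericity assumption. We also show that projection can miss the best models. For an optomechanical system from the literature, two-mode models achieve arbitrarily small $\mathcal{H}_\infty$ error but two-mode projections do not. For certain passive systems with a discarded output, passivity preserving projection loses a factor of more than $2r$.
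\end{abstract}

\section{Introduction}

Linear quantum stochastic systems describe networks of harmonic oscillators driven by bosonic fields, including optical cavities, parametric amplifiers and optomechanical devices. Their matrices $(A,B,C,D)$ are tied together by the physical realizability conditions \cite{JNP08}. A reduced model that is to be built as a quantum device has to satisfy these conditions as well.

A standard way to ensure this is to project. Truncation of a cascade realization was studied in \cite{Pet12}, and truncation of a quasi-balanced realization in \cite{Nur14}. Techakesari and Nurdin \cite{TN} introduced a symplectic Petrov--Galerkin projection for general systems and a Galerkin projection for completely passive ones, with subspaces chosen by tangential interpolation. Reduction in the $\mathcal{H}_2$ norm has since been treated by constrained optimization \cite{WXZP}, and by iterating over symplectic projections \cite{BZ}.

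For classical systems with one input and one output, projection is no restriction: every transfer function of lower degree with the same feedthrough is a truncation of the original \cite{GVV03}. The multivariable question is studied in \cite{Hal04}. In the quantum setting, however, each of the two projection matrices determines the other. This paper asks \emph{which physically realizable models the projections of \cite{TN} can produce}. The answer limits every rule for choosing subspaces or interpolation points. To our knowledge, the question has not been considered before. Our results are the following.
\begin{itemize}
\item Every projection satisfies an interlacing condition under each reactive load on the ports. The condition is sufficient for definite Hamiltonians, for general systems under an explicit nondegeneracy assumption (Theorem~\ref{thm:range}), and for passive Galerkin projection (Theorem~\ref{thm:passive}).
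\item For generic data, interlacing bounds the supremum of a signature function, and the right interpolatory projections are characterized by a bound on its total variation (Theorem~\ref{thm:interp}).
\item Under a simple spectrum assumption on the system alone, we determine when every model with $r$ modes and compatible inputs is a projection (Theorem~\ref{thm:universal}).
\item For the optomechanical example of \cite{TN}, the ratio of the best projection error to the best physically realizable error is infinite (Proposition~\ref{prop:bae}). For certain passive systems, every Galerkin projection is more than $2r$ times worse than a passive model that symplectic projection does reach (Theorem~\ref{thm:gap}).
\end{itemize}

The closest earlier results concern systems without ports. Fan and Pall \cite{FP57} proved the converse of Cauchy's interlacing theorem, and interlacing inequalities for symplectic eigenvalues appear in \cite{KTV14,BJ15}. Ports make the equations inhomogeneous. As in Riccati theory \cite{LR95}, we look for a subspace on which two forms vanish and which is also a graph. For Hermitian forms, the existence of such a subspace, without the graph requirement, was settled by Li and Sze \cite{LS08}, following Woerdeman \cite{Wo08}. We use their theorem in the passive case. The corresponding obstruction for real forms is known in knot theory as the Levine--Tristram signature bound; see \cite{Tay79}. Our main technical steps concern the graph requirement, which is not automatic for active systems. The idea of taking interpolation points among the zeros of the error comes from \cite{GVV03}.

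Section~\ref{sec:prelim} formulates the problem. Section~\ref{sec:active} treats systems in quadrature form and Section~\ref{sec:passive} treats completely passive systems. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\imath=\sqrt{-1}$, use $^\top$ and $^\dagger$ for the transpose and conjugate transpose, and let $e_i$ be the $i$-th coordinate vector. We put $\J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $\J_n=I_n\otimes\J$. The numbers of positive and negative eigenvalues of a Hermitian matrix $M$ are $n_\pm(M)$. They are lower semicontinuous in $M$. Real subspaces are identified with their complexifications.

A \emph{pair} $(P,Q)$ of size $N$ consists of a real symmetric form $P$ and a real skew-symmetric form $Q$ on $\R^N$. A subspace is \emph{null} if both forms vanish identically on it. The \emph{eigenvalues} of the pair are the roots of $\det(P-zQ)$. If this determinant is not identically zero, the \emph{signature function} is the step function
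\[
\varsigma(\omega)=n_+(P-\imath\omega Q)-n_-(P-\imath\omega Q),
\]
defined for those real $\omega$ for which $\imath\omega$ is not an eigenvalue. Its total variation over $\R$ is $\Var\varsigma$. In this case, $n_\pm(P-\imath\omega Q)\le N-k$ for all $\omega$ if and only if $|\varsigma|\le N-2k$.

The pair is \emph{simple} if $P$ is invertible and $T=P^{-1}Q$ has distinct eigenvalues. Since $PT=-T^\top P$, these eigenvalues are $\pm\tau_1,\ldots,\pm\tau_{\lfloor N/2\rfloor}$, together with $0$ when $N$ is odd. Eigenvectors $x,y$ of $T$ satisfy $x^\top Py=0$ unless their eigenvalues sum to zero. Hence the complex planes $E_j=\ker(T^2-\tau_j^2I)$ and the space $E_0=\ker T$ are mutually $P$-orthogonal, and $P$ is nondegenerate on each.

Put $t_j=-\tau_j^{-2}$. For $v\in E_j$ we have $v^\top PTv=0$ and $(Tv)^\top P\,Tv=v^\top Pv/t_j$. So if $t_j>0$, then $E_j$ is a real plane on which $P$ is definite, with a sign $\epsilon_j$. If $t_j<0$, it is a real plane on which $P$ is indefinite. Let $\epsilon_\infty$ be the sign of $P$ on $E_0$, with $\epsilon_\infty=0$ for even $N$. Since $\imath Q$ has signature zero on every real subspace, we obtain
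\begin{equation}\label{eq:sig}
\varsigma(\omega)=\epsilon_\infty+2\sum_{j:\ t_j>\omega^2}\epsilon_j .
\end{equation}
In particular, $\Var\varsigma$ is twice the number of imaginary eigenvalues of a simple pair.

\subsection{Systems in quadrature form and their projections}\label{sec:systems}

Consider a system with $n$ modes, $m\ge1$ input fields and $\ell\le m$ output fields,
\[
dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+D\,dw,
\]
with transfer function $\Xi(s)=D+C(sI-A)^{-1}B$. It is assumed to be physically realizable \cite{JNP08,TN}:
\begin{equation}\label{eq:pr}
A\J_n+\J_nA^\top+B\J_mB^\top=0,\qquad \J_nC^\top+B\J_mD^\top=0,\qquad D\J_mD^\top=\J_\ell .
\end{equation}
The first two conditions say that
\[
S=A\J_n+\tfrac12B\J_mB^\top
\]
is symmetric and that $C=D\J_mB^\top\J_n$. Thus, for fixed $D$, the system is specified by an arbitrary symmetric $S$ and an arbitrary $B$. The matrix $S$ is congruent to a negative multiple of the Hamiltonian matrix. A \emph{candidate} is a physically realizable system $(S_r,B_r)$ with $r$ modes, $1\le r<n$, and the same $D$. Its transfer function is $\Xi_r$. Stability is assumed only where stated.

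Let $W\in\R^{2n\times2r}$ satisfy $W^\top\J_nW=\J_r$, and put $V=\J_nW\J_r^{-1}$. The symplectic \emph{projection} of \cite{TN} is the system $(W^\top AV,W^\top B,CV,D)$. A candidate is therefore a projection if and only if some real $W$ solves
\begin{equation}\label{eq:proj}
W^\top\J_nW=\J_r,\qquad W^\top SW=S_r,\qquad W^\top B=B_r .
\end{equation}
It is a \emph{right interpolatory projection} if $W$ can be chosen so that $\range V$ is spanned by $2r$ vectors $(\sigma_iI-A)^{-1}B\nu_i$. It is a \emph{left interpolatory projection} if $\range W$ can be spanned by $2r$ vectors $(\mu_i^\dagger C(\sigma_iI-A)^{-1})^\dagger$.

\section{The Range of Projection in Quadrature Form}\label{sec:active}

\subsection{Interlacing and the comparison pair}

We say that a candidate \emph{interlaces} the system if
\begin{equation}\label{eq:interlace}
n_\pm\big(S_r-\imath\omega\J_r+B_r\Lambda B_r^\top\big)\le n_\pm\big(S-\imath\omega\J_n+B\Lambda B^\top\big)
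\end{equation}
for every real $\omega$ and every Hermitian $\Lambda\in\C^{2m\times2m}$. The matrix $\Lambda$ represents a reactive load attached to both systems at frequency $\omega$.

To eliminate the load, define
\[
\mathcal{E}=\{(x,\xi)\in\R^{2n}\times\R^{2r}: B^\top x=B_r^\top\xi\},\qquad N=\dim\mathcal{E}.
\]
The \emph{comparison pair} $(\bS,\bJ)$ consists of the restrictions of $\diag(S,-S_r)$ and $\diag(\J_n,-\J_r)$ to $\mathcal{E}$. Equations \eqref{eq:proj} say exactly that the graph $\{(W\xi,\xi)\}$ is a null subspace of $\mathcal{E}$. A nonzero vector $(x,\xi)\in\mathcal{E}$ is an eigenvector for $\sigma$ if and only if, for some $u$,
\begin{equation}\label{eq:eig}
(S-\sigma\J_n)x=Bu,\qquad (S_r-\sigma\J_r)\xi=B_ru .
\end{equation}
When $\ell=m$ and $\rank B=2m$, the eigenvalues outside the spectra of $A$ and $A_r$ are the points where $\Xi-\Xi_r$ is singular. We also need the \emph{internal pair} $(S_0,J_0)$, the restriction of $(S,\J_n)$ to $\ker B^\top$. It does not depend on the candidate.

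\begin{lemma}\label{lem:load}
Let $M$ and $M_r$ be invertible Hermitian matrices of sizes $p$ and $k$, and let $B$, $B_r$ be complex matrices such that $n_\pm(M_r+B_r\Lambda B_r^\dagger)\le n_\pm(M+B\Lambda B^\dagger)$ for all Hermitian $\Lambda$. Then the restriction $\mathbf{M}$ of $\diag(M,-M_r)$ to $\mathcal{E}=\{(x,\xi):B^\dagger x=B_r^\dagger\xi\}$ satisfies $n_\pm(\mathbf{M})\le\dim\mathcal{E}-k$.
\end{lemma}
\begin{proof}
Put $Z=B^\dagger M^{-1}B$ and $Z_r=B_r^\dagger M_r^{-1}B_r$. For invertible Hermitian $L$, the two Schur complements of $\left[\begin{smallmatrix}M&B\\B^\dagger&L\end{smallmatrix}\right]$ give
\[
n_\pm(L)+n_\pm(M-BL^{-1}B^\dagger)=n_\pm(M)+n_\pm(L-Z).
\]
The same identity holds for $M_r$, so $n_\pm(M_r)+n_\pm(L-Z_r)\le n_\pm(M)+n_\pm(L-Z)$. Taking $L=Z\mp\eta I$ with $\eta>0$ small yields
\[
n_\pm(Z-Z_r)\le n_\pm(M)-n_\pm(M_r).
\]
Now border $\diag(M,-M_r)$ with the block column $\mathbf{B}=\left[\begin{smallmatrix}B\\-B_r\end{smallmatrix}\right]$, its adjoint, and a zero corner. The bordered matrix has $n_\pm(\mathbf{M})+\rank\mathbf{B}$ eigenvalues of sign $\pm$ \cite{CC84}. By a Schur complement, this number also equals
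\[
n_\pm(M)+n_\mp(M_r)+n_\mp(Z-Z_r)\le p.
\]
Since $\dim\mathcal{E}=p+k-\rank\mathbf{B}$, the claim follows.
\end{proof}

\subsection{Construction of null subspaces}

The next lemma produces null subspaces that are graphs.

\begin{lemma}\label{lem:graph}
Let $(P,Q)$ be a simple pair of size $N>2k$ with $|\varsigma|\le N-2k$. For every surjective linear map $\Pi:\R^N\to\R^k$ there is a real null subspace that $\Pi$ maps bijectively onto $\R^k$.
\end{lemma}
\begin{proof}
We first choose an auxiliary vector and then use induction on $N-2k$. For $v\in\R^N$ with components $v_j\in E_j$, put $\rho_j=v_j^\top Pv_j$. With $t=-z^2$,
\begin{equation}\label{eq:weyl}
\varphi(t):=v^\top P(I-zT)^{-1}v=\rho_0+\sum_{j\ge1}\frac{\rho_j}{1-t/t_j}=\frac{p(t)}{\prod_j(1-t/t_j)},
\end{equation}
where $p$ is a real polynomial of degree at most $\lfloor(N-1)/2\rfloor$. Any such $p$ arises from a real $v$, provided $\rho_j$ has sign $\epsilon_j$ whenever $t_j>0$, and $\rho_0$ has sign $\epsilon_\infty$. Indeed, $v_j^\top Pv_j$ takes every real value if $t_j<0$ and every complex value if $t_j$ is not real.

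List the positive $t_j$ as $t_1<\dots<t_q$. For odd $N$, append $t_{q+1}=\infty$ with sign $\epsilon_{q+1}=\epsilon_\infty$. The list has at most $\lfloor(N-1)/2\rfloor$ gaps. Choose $p$ of degree exactly $\lfloor(N-1)/2\rfloor$ with simple roots: one in each gap $(t_j,t_{j+1})$ with $\epsilon_j=\epsilon_{j+1}$, and the others negative and different from all $t_j$. If the list is nonempty, normalize $p$ so that $\varphi(0)$ has sign $\epsilon_1$. Then $\varphi$ has sign $\epsilon_j$ just to the left of every listed $t_j$. Hence $\varphi$ comes from a real $v$. Moreover, $\rho_j\ne0$ for every nonzero space $E_j$, so all coordinates of $v$ in an eigenbasis of $T$ are nonzero.

\emph{The case $N=2k+1$.} By \eqref{eq:sig}, the bound $|\varsigma|\le1$ forces the listed signs to alternate. So the roots of $p$ are $-\sigma_1^2,\ldots,-\sigma_k^2$ with distinct $\sigma_i>0$. The vectors $x_i=(I-\sigma_iT)^{-1}v$ satisfy $(P-\sigma_iQ)x_i=Pv$ and $v^\top Px_i=0$. Therefore
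\[
x_j^\top(P-\sigma_iQ)x_i=0=x_j^\top(P+\sigma_jQ)x_i,
\]
where the second equation follows from the first by exchanging $i,j$ and transposing. Thus $X=[x_1\ \cdots\ x_k]$ has a null range. So does $e^{\alpha T}X$ for every real $\alpha$, since $e^{\alpha T}$ preserves both forms.

Let $\theta_1,\ldots,\theta_N$ be the eigenvalues of $T$. In an eigenbasis, $X$ is the Cauchy matrix $[(1-\sigma_i\theta_a)^{-1}]$ with its rows multiplied by nonzero numbers. All its $k\times k$ minors $X_{\mathcal I}$ are therefore nonzero. The Cauchy--Binet formula gives
\[
\det(\Pi e^{\alpha T}X)=\sum_{|\mathcal I|=k}\Pi_{\mathcal I}X_{\mathcal I}\exp\Big(\alpha\sum_{a\in\mathcal I}\theta_a\Big).
\]
Pick $\beta\in\C$ such that the weights $\Re(\beta\theta_a)$ are distinct. The sets $\mathcal I$ with $\Pi_{\mathcal I}\ne0$ are the column bases of $\Pi$, and by basis exchange exactly one of them has maximal total weight. Its term dominates as $\alpha\to\infty$ along the ray through $\beta$. The determinant is thus a nonzero entire function of $\alpha$, and it is nonzero at some real $\alpha$.

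\emph{The case $d=N-2k\ge2$.} Restrict the pair to the hyperplane $\{x:v^\top Px=0\}$. By \eqref{eq:weyl}, its determinant becomes a nonzero multiple of $p(-z^2)$, so the restricted pair is simple. Its signature function is $\varsigma(\omega)-\operatorname{sign}\varphi(\omega^2)$.

Suppose that $|\varsigma(\omega)|=d$. By \eqref{eq:sig}, $\omega^2$ lies in an interval $[t_{j-1},t_j)$ with $t_j$ finite, where $t_0=0$. The bound on the neighboring intervals forces $\epsilon_j=\operatorname{sign}\varsigma(\omega)$, and $\epsilon_{j-1}=-\epsilon_j$ if $j>1$. So $p$ has no root in this interval, and $\varphi(\omega^2)$ has the sign of $\varsigma(\omega)$. At all other frequencies $|\varsigma|\le d-2$, by parity. The restricted signature function is therefore bounded by $d-1$ in absolute value.

These properties persist under small changes of $v$, so we may also assume $Pv\notin\range\Pi^\top$. Then $\Pi$ is surjective on the hyperplane, and the induction hypothesis applies.
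\end{proof}

Without the graph requirement, simplicity can be dropped by a standard reduction. Call a real null subspace $\mathcal N$ \emph{removable} if $(P-\imath\omega Q)\mathcal N=P\mathcal N+Q\mathcal N$ for all but finitely many $\omega$. Let $c$ be the dimension of $P\mathcal N+Q\mathcal N$, and let $\mathcal N^\perp\supseteq\mathcal N$ be its annihilator. The pair $(P',Q')$ induced on $\mathcal N^\perp/\mathcal N$ has size $N-c-\dim\mathcal N$. For all but finitely many $\omega$, the space $\mathcal N^\perp$ is the orthogonal companion of $\mathcal N$ for $P-\imath\omega Q$, and hence
\begin{equation}\label{eq:reduce}
n_\pm(P'-\imath\omega Q')=n_\pm(P-\imath\omega Q)-c .
\end{equation}
This gives the real counterpart of \cite[Theorem 3.1]{LS08}, which we include for completeness.

\begin{lemma}\label{lem:null}
A pair of size $N$ with $n_\pm(P-\imath\omega Q)\le N-k$ for all real $\omega$ has a real null subspace of dimension $k$.
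\end{lemma}
\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. Suppose that $\mathcal N\neq\{0\}$ is removable. If $\dim\mathcal N\ge k$ we are done. Otherwise, by \eqref{eq:reduce} and semicontinuity, the induced pair satisfies the hypothesis with $k-\dim\mathcal N$ in place of $k$, and the preimage of its null subspace is the required subspace.

So assume that no nonzero subspace is removable. Then $P$ is invertible, since a real vector in $\ker P$ spans a removable subspace. Every null subspace invariant under $T=P^{-1}Q$ is also removable. If $Tx=\tau x$ with $\tau\ne0$ and $x^\dagger Px=0$, then $\Re x$ and $\Im x$ span such a subspace. So does a real $x\in\ker T$ with $x^\top Px=0$. Consequently $x^\dagger Px$ is definite on every eigenspace of $T$, and all eigenvalues of $T$ are imaginary or zero.

It follows that $P$ is nondegenerate on the sum of the eigenspaces. The orthogonal complement of this sum is $T$-invariant and contains no eigenvector, so it is zero. Thus $\R^N$ is the $P$-orthogonal sum of $\ker Q$ and of $T$-invariant planes. The form $P$ is definite on each summand, with equal signs on planes that have equal eigenvalues. In particular $\varsigma\not\equiv0$, so $N>2k$.

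Rescale $Q$ slightly on each plane, and replace it on $\ker Q$ by a small generic skew form. The new pair is simple. Each jump of $\varsigma$ has been split into jumps of the same sign. Beyond these jumps, the new signature function moves monotonically from the old limiting value to $0$ or $\pm1$. Hence $|\varsigma|\le N-2k$ still holds, and Lemma~\ref{lem:graph} gives a null subspace of dimension $k$. Let the perturbation tend to zero and use compactness of the Grassmannian.
\end{proof}

\subsection{Characterization of projections}

\begin{theorem}\label{thm:range}
Every projection interlaces the system and satisfies $\ker B\subseteq\ker B_r$. Conversely, consider a candidate and assume one of the following:
\begin{enumerate}
\item[(i)] $S_0$ is definite (as it is for a definite Hamiltonian), or $\ker B^\top=\{0\}$;
\item[(ii)] $\ker B\subseteq\ker B_r$, the comparison pair is simple, and $N\ne4r$.
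\end{enumerate}
Then the following are equivalent:
\begin{enumerate}
\item[(a)] the candidate is a projection;
\item[(b)] the candidate interlaces the system;
\item[(c)] $n_\pm(\bS-\imath\omega\bJ)\le N-2r$ for all real $\omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
If \eqref{eq:proj} holds, then $\ker B\subseteq\ker B_r$, and the matrix on the left of \eqref{eq:interlace} is obtained from the one on the right by multiplying with $W^\top$ and $W$. This proves the first statement. Lemma~\ref{lem:load} shows that (b) implies the inequalities in (c) for all but finitely many $\omega$, and semicontinuity gives the rest.

Assume (c), and let $\Pi(x,\xi)=\xi$. In case (i), Lemma~\ref{lem:null} gives a null subspace of $\mathcal E$ of dimension $2r$. If $(x,0)$ belongs to it, then $x\in\ker B^\top$ and $x^\top Sx=0$, so $x=0$. The subspace is therefore a graph. In case (ii), $\Pi$ is surjective on $\mathcal E$ because $\range B_r^\top\subseteq\range B^\top$. Condition (c) reads $|\varsigma|\le N-4r$, so $N>4r$, and Lemma~\ref{lem:graph} gives a null graph.
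\end{proof}

\begin{remark}
Some hypothesis is needed in the indefinite case. Take $n=3$, $r=2$, $B=0$, $B_r=0$, $S=I_3\otimes X$ and $S_r=2I_2\otimes X$, where $X=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Then \eqref{eq:interlace} reads $2\le3$. But $\rank(S+\J_3)=3$ and $\rank(S_r+\J_2)=4$, so \eqref{eq:proj} has no solution.
\end{remark}

\subsection{Characterization of tangential interpolatory projections}

Call the system \emph{regular} if $\rank B=2m<2n$, the internal pair is simple, and no eigenvalue of the internal pair is an eigenvalue of $A$. These conditions are Zariski-open. They hold for a generic stable passive system with $m<n$, whose internal eigenvalues are imaginary (see Section~\ref{sec:cost}). Hence they hold for generic $(S,B)$ with $m<n$.

\begin{theorem}\label{thm:interp}
Let $\varsigma$ denote the signature function of the comparison pair.
\begin{enumerate}
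\item[(i)] For any system, every left or right interpolatory projection with $\det(\bS-z\bJ)\not\equiv0$ satisfies $\Var\varsigma\le2(N-4r)$.
\item[(ii)] Let the system be regular, and put $\Delta=N-4r=2(n-m-r)$. For all candidates outside a proper real algebraic subset of the space of $(S_r,B_r)$,
\begin{align*}
\text{the candidate is a right interpolatory projection}&\iff\Var\varsigma\le2\Delta,\\
\text{the candidate is a projection}&\iff\sup|\varsigma|\le\Delta\qquad(\text{if }\Delta\ne0).
\end{align*}
When $\ell=m$, the first equivalence also holds for left interpolatory projections.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $(\sigma I-A)\J_n=-(S-\sigma\J_n)+\frac12B\J_mB^\top$. So, for $\sigma$ outside the spectrum of $A$,
\begin{equation}\label{eq:krylov}
\J_nw\in(\sigma I-A)^{-1}\range B\iff(S-\sigma\J_n)w\in\range B .
\end{equation}
Similarly, \eqref{eq:pr} shows that $w=(\mu^\dagger C(\sigma I-A)^{-1})^\dagger$ satisfies $(S+\bar\sigma\J_n)w\in\range B$. When $\ell=m$, the matrix $D$ is invertible and the converse holds too.

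(i) For either kind of interpolation, $\range W$ thus has a basis $w_i=W\xi_i$ with $(S-z_i\J_n)w_i=Bu_i$. Multiplying by $W^\top$ shows that $(w_i,\xi_i)$ satisfies \eqref{eq:eig}. The graph of $W$ is therefore spanned by eigenvectors, so it is removable, with $c=2r$. By \eqref{eq:reduce}, $\varsigma$ is also the signature function of a pair of size $N-4r$. An eigenvalue of multiplicity $j$ of that pair causes a jump of size at most $2j$, and (i) follows.

(ii) Call a candidate \emph{good} if its comparison pair is simple, has no eigenvalue in common with $A$, and has the property that any $2r$ eigenvectors for distinct eigenvalues have independent $\xi$-components. For good candidates, the second equivalence is Theorem~\ref{thm:range}, and one direction of the first is (i).

Suppose that a good candidate has $\Var\varsigma\le2\Delta$. Then at most $N-4r$ of its $N$ eigenvalues are imaginary, so at least $2r$ lie in the open right half-plane. As $2r$ is even, we can select $2r$ of these, $\sigma_1,\ldots,\sigma_{2r}$, forming a set closed under conjugation. Their eigenvectors span a real subspace, which is null because $\sigma_i+\sigma_j\ne0$. By goodness it is the graph of a matrix $W$. By \eqref{eq:eig} and \eqref{eq:krylov}, this $W$ gives a right interpolatory projection at the points $\sigma_i$. When $\ell=m$ it also gives a left one at the points $-\bar\sigma_i$, which are again eigenvalues of the pair.

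It remains to show that generic candidates are good. Parametrize $\mathcal E$ by
\[
(x_0,\xi)\mapsto\big(x_0+B(B^\top B)^{-1}B_r^\top\xi,\ \xi\big),\qquad x_0\in\ker B^\top .
\]
Then $\bS$ and $\bJ$ are polynomial in $(S_r,B_r)$, which we temporarily allow to be complex. The first two requirements for goodness are Zariski-open. Given these, the third fails exactly when some $2r$-dimensional invariant subspace of $\bS^{-1}\bJ$ meets $\{\xi=0\}$ nontrivially. This is a Zariski-closed condition, because the Grassmannian is projective. It therefore suffices to exhibit one good candidate.

Let $\zeta_i$ be the internal eigenvalues, with $(S-\zeta_i\J_n)x_i=Bu_i$ and $0\ne x_i\in\ker B^\top$. Here $u_i\ne0$, since otherwise $A\J_nx_i=\zeta_i\J_nx_i$. Choose a real $b$ with $b^\top u_i\ne0$ for all $i$. Choose $S_r$ so that $\J_r^{-1}S_r$ has distinct nonzero eigenvalues $\lambda_a$ that avoid the $\zeta_i$ and the spectrum of $A$. Choose a real $y$ such that all coordinates $y_a$ of $\J_r^{-1}y$ in the corresponding eigenbasis are nonzero. Set $B_r=\varepsilon yb^\top$.

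At $\varepsilon=0$, the comparison pair is the direct sum of $(S_0,J_0)$ and $(-S_r,-\J_r)$. So the first two requirements hold for small $\varepsilon$, and the eigenvectors vary continuously. For $2r$ of them, the $\xi$-components tend to the eigenbasis of $\J_r^{-1}S_r$. For the eigenvector tending to $(x_i,0)$, equation \eqref{eq:eig} shows that $\xi/\varepsilon$ tends to the vector with coordinates $y_a(b^\top u_i)/(\lambda_a-\zeta_i)$. After scaling, the matrix of all $\xi$-components thus tends to $[\,I\ \ \mathcal C\,]$, where $\mathcal C$ is a Cauchy matrix with rows and columns multiplied by nonzero numbers. All maximal minors of this matrix are nonzero. The candidate is therefore good for small $\varepsilon\ne0$.
\end{proof}

For good candidates $\varsigma$ vanishes near $\pm\infty$, so $\Var\varsigma\ge2\sup|\varsigma|$. The difference between the two criteria is thus the oscillation of the signature function.

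\subsection{Systems for which projection is no restriction}

\begin{theorem}\label{thm:universal}
Suppose that the internal pair is simple, with size $N_0$ and signature function $\varsigma_0$. Every candidate with $r$ modes and $\ker B\subseteq\ker B_r$ is a projection if and only if
\[
4r\le N_0-\sup|\varsigma_0| .
\]
\end{theorem}
\begin{proof}
For necessity, fix $\omega$ and take $B_r=0$ and $S_r=\pm cI$ with $c>|\omega|$. A solution of \eqref{eq:proj} has range in $\ker B^\top$, and $S_r-\imath\omega\J_r$ is definite. Hence $n_\pm(S_0-\imath\omega J_0)\ge2r$, which gives the inequality.

For sufficiency, Lemma~\ref{lem:null} gives an $N_0\times2r$ matrix $L$ of full rank whose range is null for the internal pair. We claim that the map $\Phi(X)=(X^\top S_0X,\,X^\top J_0X)$, with values in symmetric and skew-symmetric matrices, has surjective derivative at $L$. Otherwise there are a symmetric $Y_1$ and a skew-symmetric $Y_2$, not both zero, with $S_0LY_1+J_0LY_2=0$. Put $Z_i=LY_iL^\top$ and $T=S_0^{-1}J_0$. Then $Z_1=-TZ_2$, and the symmetry of $Z_1$ gives $TZ_2+Z_2T^\top=0$.

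In an eigenbasis of $T$, the skew matrix $Z_2$ can therefore have nonzero entries only between opposite nonzero eigenvalues. If $Z_2\ne0$, its range contains one of the planes $E_j$, on which $S_0$ is nondegenerate. This is impossible, because $\range Z_2\subseteq\range L$. So $Z_2=Z_1=0$, a contradiction that proves the claim.

Given a candidate, choose $W_0$ with $W_0^\top B=B_r$, and let $U$ be the basis matrix of $\ker B^\top$ used to represent the internal pair. Substitute $W=W_0+\varepsilon^{-1}UX$ in \eqref{eq:proj}. The third equation holds for all $X$. After multiplication by $\varepsilon^2$, the first two are polynomial in $(X,\varepsilon)$ and reduce to $\Phi(X)=0$ at $\varepsilon=0$. The implicit function theorem gives a solution for small $\varepsilon\ne0$.
\end{proof}

If the theorem's conditions hold and $B$ has full column rank, then optimizing any criterion over projections is the same as optimizing it over all candidates.

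\subsection{Illustrative example (active system)}

At the other extreme is the optomechanical example of \cite{TN}, for which $\ker B^\top=\{0\}$:
\begin{align*}
dq_1&=-\tfrac\kappa2q_1dt+\sqrt\kappa\,dw_1, & dp_1&=(-\tfrac\kappa2p_1-\Gamma q_2)dt+\sqrt\kappa\,dw_2,\\
dq_2&=(-\tfrac\gamma2q_2+\Omega_bp_3)dt+\sqrt\gamma\,dw_3, & dp_3&=(-\tfrac\gamma2p_3-\Omega_bq_2)dt+\sqrt\gamma\,dw_6,\\
dp_2&=(-\tfrac\gamma2p_2-\Gamma q_1-\Omega_bq_3)dt+\sqrt\gamma\,dw_4, & dq_3&=(-\tfrac\gamma2q_3+\Omega_bp_2)dt+\sqrt\gamma\,dw_5,
\end{align*}
with $dy=\sqrt\kappa\,(q_1,p_1)^\top dt-(dw_1,dw_2)^\top$. A two-mode projection with $\mathcal H_\infty$ error $2.00$ is reported there.

\begin{proposition}\label{prop:bae}
For all positive $\kappa,\gamma,\Gamma,\Omega_b$, the infimum of $\sup_\omega\|\Xi(\imath\omega)-\Xi_r(\imath\omega)\|$ is zero over asymptotically stable two-mode candidates, and is positive over two-mode projections.
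\end{proposition}
\begin{proof}
Order the variables as $(q_1,p_1,q_2,p_3\,|\,p_2,q_3)$. The system matrices and the commutation matrix become
\[
A=\begin{bmatrix}A_o&0\\A_{21}&A_{22}\end{bmatrix},\quad B=\begin{bmatrix}B_o\\B_2\end{bmatrix},\quad C=[\,C_o\ \ 0\,],\quad J=\begin{bmatrix}\Theta&E\\-E^\top&0\end{bmatrix},
\]
where $\Theta=\diag(\J,0_{2\times2})$ and $E=[\,e_3\ \ {-e_4}\,]$. The matrix $B$ is invertible, and $(A_o,B_o,C_o,D)$ is a stable minimal realization of $\Xi$.

For $\varepsilon>0$, direct substitution shows that
\[
\big(A_o-\varepsilon\Gamma e_4e_1^\top,\ B_o+\varepsilon\sqrt\gamma\,e_4e_4^\top,\ C_o,\ D\big)
\]
satisfies \eqref{eq:pr} with $\diag(\J,\varepsilon\J)$ in place of $\J_2$. Dividing the last two variables by $\sqrt\varepsilon$ turns it into a candidate. For small $\varepsilon$ this candidate is stable and has error $O(\varepsilon)$.

Now suppose that a sequence of two-mode projections has errors tending to zero. They have four states, and their limit has McMillan degree four. So, in suitable complex bases, their realizations $(\hat A_j,\hat B_j,\hat C_j)$ converge to $(A_o,B_o,C_o)$. Indeed, the Loewner realization from finitely many fixed samples \cite{MA07} is continuous wherever the Loewner matrix is invertible. In any basis, $W_j^\top JW_j$ is invertible and
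\begin{equation}\label{eq:galerkin}
\hat B_j=W_j^\top B,\qquad(W_j^\top A-\hat A_jW_j^\top)JW_j=0,\qquad(C-\hat C_jW_j^\top)JW_j=0 .
\end{equation}
The first equation gives $W_j^\top\to[\,I_4\ \ 0\,]$. After further changes of basis tending to the identity, $W_j^\top=[\,I_4\ \ Z_j\,]$ with $Z_j\to0$. Also $Z_j\neq0$, since $\Theta$ is singular.

Multiply the last two equations of \eqref{eq:galerkin} on the right by $E$. Using $\Theta E=0$ and $E^\top E=I$, we get
\[
Z_jA_{22}-\hat A_jZ_j=(A_o+Z_jA_{21}-\hat A_j)EZ_j^\top E,\qquad \hat C_jZ_j=(\hat C_j-C_o)EZ_j^\top E .
\]
Both right-hand sides are $o(\|Z_j\|)$. A limit point $Z\ne0$ of $Z_j/\|Z_j\|$ therefore satisfies $A_oZ=ZA_{22}$ and $C_oZ=0$. This contradicts the observability of $(C_o,A_o)$.
\end{proof}

\section{The Range of Projection for Completely Passive Systems}\label{sec:passive}

A completely passive system has the annihilation-operator form $da=Fa\,dt+G\,d\mathcal A$, $dY=Ha\,dt+K\,d\mathcal A$, with
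\[
F=\imath\Omega-\tfrac12GG^\dagger,\qquad H=-KG^\dagger,\qquad KK^\dagger=I_\ell,
\]
where $\Omega\in\C^{n\times n}$ is Hermitian and $G\in\C^{n\times m}$. A \emph{passive candidate} is a system $(\Omega_r,G_r)$ of this form with $r$ modes and the same $K$. It is a \emph{Galerkin projection} \cite{TN} if $\Omega_r=V^\dagger\Omega V$ and $G_r=V^\dagger G$ for some $V\in\C^{n\times r}$ with $V^\dagger V=I$. It is \emph{right interpolatory} if $\range V$ can be spanned by $r$ vectors $(\sigma_iI-F)^{-1}G\nu_i$, and \emph{left interpolatory} if it can be spanned by $r$ vectors $(\mu_i^\dagger H(\sigma_iI-F)^{-1})^\dagger$.

\subsection{Characterization of Galerkin projections}

Feeding all $m$ outputs back to the inputs through a static lossless network gives a closed system whose frequencies are the eigenvalues of a matrix $\Omega+G\Lambda G^\dagger$, with $\Lambda$ Hermitian. We write $\lambda_j(\cdot)$ for eigenvalues in increasing order. In this section, $\bO$ and $\bI$ are the restrictions of $\diag(\Omega,-\Omega_r)$ and $\diag(I,-I)$ to $\mathcal E=\{(x,\xi):G^\dagger x=G_r^\dagger\xi\}$, and $N=\dim_\C\mathcal E$.

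\begin{theorem}\label{thm:passive}
\begin{enumerate}
\item[(i)] A passive candidate is a Galerkin projection if and only if, for every Hermitian $\Lambda\in\C^{m\times m}$ and $j=1,\ldots,r$,
\begin{equation}\label{eq:cauchy}
\lambda_j(\Omega+G\Lambda G^\dagger)\le\lambda_j(\Omega_r+G_r\Lambda G_r^\dagger)\le\lambda_{j+n-r}(\Omega+G\Lambda G^\dagger).
\end{equation}
\item[(ii)] Consider a Galerkin projection for which $\det(\bO-z\bI)$ has $N$ distinct roots. It is right interpolatory if and only if the signature of $\bO-\omega\bI$ is monotone in $\omega$, or equivalently, exactly $n-r-\rank G$ roots are real. When $\ell=m$, the same holds for left interpolation.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Necessity is Cauchy's interlacing theorem. Conversely, \eqref{eq:cauchy} gives the hypothesis of Lemma~\ref{lem:load} for $M=\Omega-\omega I$ and $M_r=\Omega_r-\omega I$, for all but finitely many real $\omega$. By that lemma and semicontinuity, every real linear combination of $\bO$ and $\bI$ has at least $r$ nonnegative eigenvalues.

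By \cite[Theorem 3.1]{LS08}, for a complex square matrix $X$, the largest dimension of a subspace on which $x^\dagger Xy$ vanishes identically is the minimum over real $\theta$ of the number of nonnegative eigenvalues of $e^{\imath\theta}X+e^{-\imath\theta}X^\dagger$. With $X=\bO+\imath\bI$, we obtain an $r$-dimensional subspace of $\mathcal E$ on which both forms vanish. On it $\|x\|=\|\xi\|$, so it is the graph of an isometry $V$. This $V$ gives the candidate.

(ii) Here $N=n+r-\rank G$. The invertible form $\bI$ has at most $r$ negative eigenvalues and vanishes on a subspace of dimension $r$. Its signature is therefore $N-2r$. So the signature of $\bO-\omega\bI$ goes from $N-2r$ to $-(N-2r)$, with a jump of $\pm2$ at each real root. There are at least $N-2r$ real roots, with equality exactly in the monotone case.

As in \eqref{eq:krylov}, for $\sigma=\imath z$ outside the spectrum of $F$, we have $x\in(\sigma I-F)^{-1}\range G$ if and only if $(\Omega-zI)x\in\range G$. The graph of an interpolatory $V$ is thus spanned by $r$ eigenvectors of the pencil. Eigenvectors for simple roots $z$ and $\bar z$ are not $\bI$-orthogonal, even when $z=\bar z$. The $r$ roots involved and their conjugates are therefore $2r$ distinct nonreal roots.

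Conversely, if there are $2r$ nonreal roots, both forms vanish on the span of the eigenvectors with $\Im z<0$. This span is the graph of an isometry. The points $\sigma=\imath z$ lie in the open right half-plane, so they are not eigenvalues of $F$, and the projection is right interpolatory. For $\ell=m$, the left interpolation vectors at $\sigma=\imath z$ are the solutions of $(\Omega-\bar zI)x\in\range G$, and the same argument applies.
\end{proof}

\subsection{The cost of passivity preserving projection}\label{sec:cost}

A passive system can also be projected in quadrature form. There, $S$ and $B$ are the real forms of $\Omega$ and $G$. The internal pair is the direct sum of the pairs $(\omega_jI_2,\J)$, where the $\omega_j$ are the eigenvalues of the compression of $\Omega$ to $\ker G^\dagger$. It is simple when the $|\omega_j|$ are distinct and nonzero. At every frequency, the $j$-th summand contributes at least one eigenvalue with the sign of $\omega_j$. So the inequality in Theorem~\ref{thm:universal} holds if at least $2r$ of the $\omega_j$ have each sign.

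\begin{theorem}\label{thm:gap}
For each $r\ge1$ there are an asymptotically stable completely passive system $\Xi$, with $n=4r+6$, $m=3$ and $\ell=2$, and an asymptotically stable passive candidate $\Xi_*$ with $r$ modes, such that $\Xi_*$ is a projection in quadrature form and every Galerkin projection $\Xi_r$ with $r$ modes satisfies
\[
\|\Xi-\Xi_r\|_\infty>2r\,\|\Xi-\Xi_*\|_\infty .
\]
\end{theorem}
\begin{proof}
The idea is to let one output fix the Galerkin subspace. The other output is then approximated by an orthogonal projection in $\mathcal H_2$, whose norm on $\mathcal H_\infty$ can grow linearly in $r$. Growth of this kind is classical for rational functions; compare \cite{GG76}.

Let $a_j=L^{2j}$ and $b_j=L^{2j-1}$ with $L>1$, and put
\[
u_1(s)=\sum_{j=1}^r\frac1{s+a_j},\qquad u_2(s)=\frac{a_{r+1}}{s+a_{r+1}}\prod_{j=1}^r\frac{s-b_j}{s+b_j},
\]
so that $\|u_2\|_\infty=1$. The orthogonal projection $f=\sum_{j\le r}c_ja_j/(s+a_j)$ of $u_2$ onto the span of the $1/(s+a_j)$, $j\le r$, is determined by $f(a_i)=u_2(a_i)$. As $L\to\infty$, these equations tend to the nonsingular system
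\[
\tfrac12c_i+\sum_{j>i}c_j=(-1)^{r-i},\qquad i=1,\ldots,r.
\]
Its solution has $\sum_jc_j=2r(-1)^{r-1}$, whereas $u_2(0)=(-1)^r$. We may therefore fix $L$ so that $\|u_2-f\|_\infty>2r$.

Take a cascade of $n$ single-channel cavities with poles $-a_1,\ldots,-a_r,-b_1,\ldots,-b_r,-a_{r+1}$, followed by further negative poles. It has a real lower triangular matrix $F_c=\imath\Omega-\frac12gg^\dagger$. The entries of $(sI-F_c)^{-1}g$ are orthonormal in $\mathcal H_2$, and the first $j$ of them span the strictly proper functions with the first $j$ poles. Hence $u_i=h_i(sI-F_c)^{-1}g$ for rows $h_1$ and $h_2$ supported on the first $r$ and the first $2r+1$ coordinates. With $V_0=[\,e_1\ \cdots\ e_r\,]$ and $K=[\,I_2\ \ 0\,]$, define the system and the candidate by
\[
G=[\,\varepsilon h_1^\dagger\ \ \varepsilon\eta h_2^\dagger\ \ g\,],\qquad\Omega_*=V_0^\dagger\Omega V_0,\qquad G_*=V_0^\dagger[\,\varepsilon h_1^\dagger\ \ 0\ \ g\,].
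\]
For fixed $\eta>0$ and small $\varepsilon>0$, both are stable and $\|\Xi-\Xi_*\|_\infty=\varepsilon\eta+O(\varepsilon^2)$.

For an $n\times r$ isometry $V$, put $F_V=V^\dagger F_cV$ and
\[
\delta_i(V)=\sup_{\Re s>0}\big|u_i(s)-h_iV(sI-F_V)^{-1}V^\dagger g\big| .
\]
These functions are lower semicontinuous on the compact set of isometries. Let $\mathcal D(\varepsilon,\eta)$ be the least Galerkin error. Evaluating the third column of the error at fixed points with $\Re s>0$, and passing to convergent subsequences of isometries, gives
\[
\liminf_{\eta\to0}\,\liminf_{\varepsilon\to0}\frac{\mathcal D(\varepsilon,\eta)}{\varepsilon\eta}\ \ge\ \liminf_{\eta\to0}\,\min_V\max\{\delta_1(V)/\eta,\ \delta_2(V)\}\ \ge\min_{V:\ \delta_1(V)=0}\delta_2(V).
\]

Suppose that $\delta_1(V)=0$. Then $V$ and $V_0$ give two minimal realizations of $u_1$, both with controllability Gramian $I$, so they are unitarily equivalent. Hence $\|h_1VF_V^j\|=\|h_1F_c^j\|$ for all $j\ge0$. By induction on $j$, we get $h_1VF_V^j=h_1F_c^jV$ and $(h_1F_c^j)^\dagger\in\range V$. These vectors span $\range V_0$. So $\range V=\range V_0$ and $\delta_2(V)=\|u_2-f\|_\infty>2r$. The claimed inequality follows on choosing first $\eta$ and then $\varepsilon$ small.

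Finally, $G$ has rank three. The Hermitian matrix $\Omega$ is purely imaginary, so its spectrum is symmetric about zero. The spectrum is simple because $(\Omega,g)$ is controllable. Thus $\Omega$ has $2r+3$ eigenvalues of each sign, and its compression to $\ker G^\dagger$ has at least $2r$ of each sign. Perturb $\Omega$ slightly, keeping the candidate fixed, so that the $|\omega_j|$ become distinct and nonzero. The strict inequality persists, because the least Galerkin error is lower semicontinuous in $\Omega$. Theorem~\ref{thm:universal} now shows that $\Xi_*$ is a projection in quadrature form.
\end{proof}

\subsection{Illustrative example (passive system)}

\begin{example}
The passive example of \cite{TN} is a cascade of five identical two-mirror cavities with decay rate $\gamma$, reduced to $r=3$. A natural candidate is a cascade of three such cavities with another rate $\gamma'$. Both coupling matrices have rank one. In the coupled channel, the transfer functions at $s=\imath\omega$ are $e^{-\imath\phi}$ and $e^{-\imath\phi'}$, where
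\[
\phi=5\big(\pi+2\arctan(\omega/\gamma)\big),\qquad\phi'=3\big(\pi+2\arctan(\omega/\gamma')\big).
\]
A load $\Lambda$ determines an angle $\alpha\in(0,2\pi)$, and every such angle occurs. The $j$-th closed-loop frequency of either system is the point where its phase lag equals $\alpha+2\pi(j-1)$. Hence \eqref{eq:cauchy} is equivalent to $0\le\phi-\phi'\le4\pi$, that is, to $|\psi|\le\pi$ for the odd function
\[
\psi(\omega)=5\arctan(\omega/\gamma)-3\arctan(\omega/\gamma').
\]
On $\omega>0$, the bound $\psi\le\pi$ reads $3\arctan(\gamma'/\omega)\le5\arctan(\gamma/\omega)$. By concavity it holds exactly when $\gamma'/\gamma\le5/3$. Substituting $\omega=\gamma\tan\vartheta$ shows that $\psi\ge-\pi$ holds exactly when
\[
\gamma'/\gamma\ge c:=\max_{0\le\vartheta\le\pi/10}\tan\vartheta\,\tan(\pi/6-5\vartheta/3)\approx0.0424 .
\]
The shorter cascade is thus a Galerkin projection if and only if $c\le\gamma'/\gamma\le5/3$.

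The determinant in Theorem~\ref{thm:passive}(ii) is proportional to $(s-\gamma)^5(s+\gamma')^3-(s+\gamma)^5(s-\gamma')^3$ at $s=\imath z$. Its real roots are the solutions of $\psi\in\pi\mathbb Z$. There are seven of these for small $\gamma'/\gamma$, so there are $N=7$ distinct roots for all but finitely many ratios. Interpolation then requires that $\omega=0$ be the only real root. This is so for $3/5<\gamma'/\gamma<5/3$, again by concavity. It fails for $\gamma'/\gamma<3/5$, since $\psi$ then decreases at $0$ and tends to $\pi$. Apart from finitely many ratios, the shorter cascade is therefore an interpolatory projection if and only if $3/5<\gamma'/\gamma<5/3$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have described the reduced models that physical realizability preserving projection can produce. Interlacing under all reactive loads characterizes them for passive Galerkin projection and for definite Hamiltonians, and under a nondegeneracy assumption in general. For generic data, right tangential interpolation is characterized by bounding the total variation of a signature function in place of its supremum. Some systems can be projected onto every model of a given order, while for others no projection comes close to the best physically realizable model. Three questions remain open: the degenerate indefinite case, the exact range of left interpolation when $\ell<m$, and whether the loss in Theorem~\ref{thm:gap} can grow faster than linearly in $r$.

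\end{document}
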